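# Lower Bounds for Approximate Null-Controllability Criteria of Piecewise Linear Markov Switch Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goreac, Grosu and Rotenstein characterized approximate null-controllability of piecewise linear Markov switch systems, with multiplicative noise and a bounded number of jumps, by a recursion on subspaces. We show that this recursion can simulate every arithmetic circuit with zero tests, and we deduce limits on any simplification of the criterion. With $p\ge2$ modes, state dimension $N\ge5$ and $N$ control inputs, the worst-case degree of the best polynomial test is $2^{\Theta(pN)}$. Hence no Kalman-type rank condition of polynomial size and degree exists. For fixed $N$ and a fixed number $d$ of inputs, this degree is exponential in $p$ if $N\ge5$ and $d\ge2$, and polynomially bounded otherwise. For rational data, deciding the property is complete for polynomial time with a polynomial identity testing oracle, under any one of the restrictions $N=5$, $d=2$, $p=2$. It takes polynomial time if $N\le4$ or $d=1$. The exponential lower bound in $N$ and the completeness result also hold for systems driven by one Brownian motion.

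**AMS MSC:** 93B05, 93B25, 60J75, 68Q17. **Keywords:** Approximate null-controllability · Markov switch process · Invariance · Rank condition · Identity testing

## 1 Introduction

This paper asks how far the controllability criterion of Goreac, Grosu and Rotenstein [9] can be simplified. The systems in question have two components. The mode $\Gamma$ is an uncontrolled Markov chain with $p$ states, stopped after $M$ jumps. The trajectory $X\in\mathbb R^N$ solves a linear equation with $d$ control inputs, whose drift and multiplicative jumps depend on the mode. One wants to read from the coefficients whether $X_T$ can be made arbitrarily small in mean square.

Without noise, Kalman's rank condition answers this question with polynomials of degree $O(N^2)$. With multiplicative noise, the answers are usually given by invariant subspaces: see [4], [6] for Brownian systems and [10], [9] for switch systems. Other controllability notions for switch systems were later studied through Riccati equations in [7], [8]. Recently, Lü and Wang [14] obtained a rank condition in the original coefficients for general constant-coefficient Brownian systems. Their matrices have exponentially many rows, and they also give an elimination algorithm that avoids forming them. We know of no earlier lower bound for any of these criteria.

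The recursion of [9] needs only polynomially many arithmetic operations. We prove that it is universal among such computations: every arithmetic circuit with zero tests can be encoded in the controllability of a switch system (Theorem 4). Dimension five is enough for this. So are two modes, and so are two inputs. As a first consequence, polynomial tests of controllability have exponential degree, and we determine the logarithm of this degree up to a constant factor when $d=N\ge5$ (Theorem 6). This is unconditional. As a second consequence, a deterministic polynomial-time criterion exists if and only if polynomial identity testing can be done in deterministic polynomial time (Theorem 7). Both obstructions disappear when $N\le4$ or $d=1$, so these thresholds are sharp. The same examples show that the exponential size of the matrices in [14] is necessary if their entries are to have polynomial degree.

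Several ingredients are classical. Computing with subspaces goes back to von Staudt, and Herrmann and Ziegler [11] used it to prove hardness results for subspace lattices. Degree arguments with a plane curve are standard in algebraic complexity (see [5]). We also use the invariant subspace algorithm [2] and the change of Newton basis by Horner's scheme [3]. The task here is to carry out the simulation within the monotone recursion of [9], with the least possible dimension, number of modes or number of inputs.

Section 2 presents the system and the main results. Subsection 2.3 also gives the exact number of jumps after which the criterion stabilizes. Section 3 contains applications to Brownian systems and to generalized Wong sequences. The remaining proofs are in Section 4.

## 2 The Control System and Main Results

Let $E$ be a set of $p\ge2$ modes, let $\lambda:E\to(0,\infty)$, and let $Q$ be a transition matrix on $E$ with zero diagonal. The chain $\Gamma$ starts at $\gamma_0$, leaves $\gamma$ at rate $\lambda(\gamma)$, chooses its next mode according to $Q(\gamma,\cdot)$, and is frozen after $M\ge1$ jumps. Writing $\widetilde q$ for its compensated jump measure, we consider

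$$dX_s=[A(\Gamma_s)X_s+Bu_s]\,ds+\int_E C(\Gamma_{s-},\theta)X_{s-}\,\widetilde q(ds,d\theta),\qquad X_0=x. \tag{1}$$

Here $A(\gamma),C(\gamma,\theta)\in\mathbb R^{N\times N}$ and $B\in\mathbb R^{N\times d}$. As in [9], $A$ and $C$ are set to zero after the last jump. Controls are square integrable and progressively measurable for the filtration of $\Gamma$. The system is *approximately null-controllable* in time $T>0$ if $\inf_u\mathbb E|X_T|^2=0$ for every $x$.

### 2.1 The Invariance Characterization

Put $H=\ker B^*$ and $r=\operatorname{rank}B$. Let $G_{\gamma\theta}=C^*(\gamma,\theta)+I$ if $Q(\gamma,\theta)>0$, and $G_{\gamma\theta}=0$ otherwise. Set

$$F_\gamma=A^*(\gamma)-\lambda(\gamma)\sum_\theta Q(\gamma,\theta)G_{\gamma\theta}.$$

For a matrix $F$ and a subspace $S$, let $\mathcal I(F,S)$ be the largest subspace $V\subset H$ such that $FV\subset V+S$. Define

$$V^0_\gamma=H,\qquad S^m_\gamma=\sum_{\theta\ne\gamma}G_{\gamma\theta}V^m_\theta,\qquad V^{m+1}_\gamma=\mathcal I(F_\gamma,S^m_\gamma). \tag{2}$$

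Our index $m$ counts the remaining jumps, so $V^m_\gamma$ is the space $V_\gamma^{M,M-m}$ of [9].

**Theorem 1** ([9, Theorem 6])**.** *For every $T>0$, the system (1) is approximately null-controllable in time $T$ if and only if $V^M_{\gamma_0}=\{0\}$.*

**Remark 2.** (i) Only the restrictions of $F_\gamma$ and $G_{\gamma\theta}$ to $H$ matter in (2), and for $\theta\ne\gamma$ they can be prescribed freely. Indeed, extend them by zero on $H^\perp$ and take

$$\lambda=p-1,\qquad Q(\gamma,\theta)=\frac1{p-1},\qquad C(\gamma,\theta)=G_{\gamma\theta}^*-I,\qquad A(\gamma)=F_\gamma^*+\sum_{\theta\ne\gamma}G_{\gamma\theta}^*.$$

All our examples are given in this way. Maps $G_{\gamma\theta}$ that are not specified are zero.

(ii) The recursion is unchanged if we append zero columns to $B$. It is also unchanged if we append state coordinates and put the new coordinate vectors in $\operatorname{Im}B$. We call both operations *padding*.

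### 2.2 Main Results: Universality and Lower Bounds

**Definition 3.** A *circuit* of size $s$ with inputs $t=(t_1,\dots,t_k)$ is a list of instructions defining real numbers $a_1,\dots,a_s$. Each is the constant $1$, an input, or one of

$$a_i-a_j,\qquad a_ia_j,\qquad [a_i=0],$$

where $i,j$ are earlier indices. The *zero test* $[a=0]$ equals $1$ if $a=0$ and $0$ otherwise. The circuit *accepts* $t$ if $a_s=0$.

**Theorem 4.** *From a circuit of size $s$ one can construct, in polynomial time, a system (1) depending on $t\in\mathbb R^k$ that is approximately null-controllable exactly when the circuit accepts $t$. The matrices $A,C$ are affine in $t$ with rational coefficients, and the other data are rational and independent of $t$. Any one of the following conditions can be imposed:*

*(a) $N=5$, $d=3$ and $p=2s+1$;*

*(b) $p=2$, the coefficients $\lambda,A,C$ do not depend on the mode, and $N\le9(s+1)$;*

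*(c) $d=2$, $N=s+6$ and $p=O(s^2)$.*

To state a lower bound that applies to all polynomial criteria, we use the following notion.

**Definition 5.** Fix $p,N,d$ and $(\lambda,Q,\gamma_0,M)$. A *test of degree* $\Delta$ is a finite family of real polynomials of degree at most $\Delta$ in the entries of $A,B,C$, whose signs in $\{-,0,+\}$ determine whether (1) is approximately null-controllable. Let $D(p,N,d)$ be the least $\Delta$ for which such a test exists for every choice of $(\lambda,Q,\gamma_0,M)$.

There is no restriction on the number of polynomials, on their coefficients, or on the rule that combines their signs.

**Theorem 6.** *Let $p\ge2$.*

*(i) For all $N$ and $d$, we have $D(p,N,d)\le3pN\,2^{pN}$.*

*(ii) If $N\ge5$, then $D(p,N,N)\ge2^{pN/13-2}$.*

*(iii) If $N\ge5$, $d\ge2$ and $p\ge3$, then $D(p,N,d)\ge(N-3)^{p-3}$.*

*(iv) If $N\le4$ or $d=1$, then $D(p,N,d)=O(p^2N^2)$, with an absolute constant.*

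Suppose, for instance, that controllability is determined by the ranks of finitely many matrices, each with at most $\rho$ rows and with entries of degree at most $\delta$. Their minors form a test of degree $\rho\delta$. For $d=N\ge5$, any general criterion of this form therefore satisfies

$$\rho\,\delta\ge2^{pN/13-2},$$

however many columns the matrices have.

We next turn to running time. Let EquSLP be the problem of deciding whether a circuit without inputs and without zero tests accepts. It is polynomial-time equivalent to polynomial identity testing for arithmetic circuits over $\mathbb Z$ [1], and it lies in $\mathsf{coRP}$ [15]. The class $\mathsf P^{\rm EquSLP}$ consists of the problems solvable in polynomial time with an oracle for EquSLP.

**Theorem 7.** *Consider the problem of deciding whether a system (1) with rational data is approximately null-controllable.*

*(i) It belongs to $\mathsf P^{\rm EquSLP}$, and hence to $\mathsf{BPP}$.*

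*(ii) It is complete for $\mathsf P^{\rm EquSLP}$ under polynomial-time many-one reductions. This remains true under any one of the following restrictions: $(N,d)=(5,3)$; $p=2$ with mode-independent coefficients; $d=2$.*

*(iii) It is solvable in deterministic polynomial time if $N\le4$ or $d=1$.*

Thus a deterministic polynomial-time criterion, even for $N=5$, would put identity testing in $\mathsf P$. By [13], this would imply that $\mathsf{NEXP}\not\subset\mathsf{P/poly}$ or that the permanent has no arithmetic circuits of polynomial size. We do not claim completeness when two of the restrictions in (ii) are imposed together.

### 2.3 Comparison With [9]

According to [9, Remark 5], the criterion no longer depends on $M$ once $M\ge N^p$. The optimal bound is linear in each of $p$ and $N$.

**Proposition 8.** *The spaces $V_\gamma^m$ decrease with $m$ and are stationary for $m\ge p(N-r)$. For all $p\ge2$ and $1\le r<N$, there is a system that is approximately null-controllable exactly when $M\ge p(N-r)$.*

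**Proof.** The space $\mathcal I(F,S)$ is monotone in $S$, so $V^{m+1}_\gamma\subset V^m_\gamma$ by induction. If one step changes no space, neither does any later step. Every other step lowers $\sum_\gamma\dim V_\gamma^m$, which starts at $p(N-r)$.

For the example, padding allows us to assume $r=1$. Take $B=e_1$, $Fe_1=0$ and $Fe_{j+1}=e_j$. Put $K_j=\operatorname{span}(e_{j+1},\dots,e_N)$, so that $K_1=H$ and $K_N=\{0\}$. If $e_{i+1}\in S\subset K_i$, then $\mathcal I(F,S)=K_{i+1}$. Indeed, $FK_{i+1}\subset K_{i+1}+S$. Conversely, if $FV\subset V+S$ and $V\subset K_j$ with $1\le j\le i$, then $V\subset H\cap F^{-1}K_j=K_{j+1}$. The same argument gives $\mathcal I(F,\{0\})=\{0\}$. Hence

$$\mathcal I(F,FK_j)=K_j,\qquad \mathcal I(F,K_j)=K_{\min(j+1,N)}\qquad(1\le j\le N).$$

Let $E=\{1,\dots,p\}$ and $F_\gamma=F$. Set $G_{\gamma,\gamma-1}=F$ for $\gamma\ge2$, and $G_{1p}=I$. Then $V^M_p=K_{\min(1+\lfloor M/p\rfloor,N)}$, and we take $\gamma_0=p$. ∎

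Up to a constant factor, no other algebraic method can use fewer successive steps. One round of ring operations at most doubles degrees. For $d=N\ge5$, Theorem 6(ii) therefore forces at least $pN/13-2$ rounds on any procedure made of ring operations and sign tests, however many operations run in parallel.

## 3 Towards Applications

**Brownian systems.** Let $W$ be a scalar Brownian motion, and consider the constant-coefficient system

$$dX_s=(AX_s+Bu_s)\,ds+CX_s\,dW_s. \tag{3}$$

By [14, Theorem 3], its approximate controllability, approximate null-controllability and exact null-controllability are each equivalent to the following condition (see also [4], [6] for the approximate notions):

$$\text{the only subspace }V\subset\ker B^*\text{ with }A^*V\subset V+C^*V\text{ is }\{0\}. \tag{4}$$

For (3), the rank condition of [14, Corollary 7] uses matrices with $d(2^N-1)$ rows and entries of degree at most $N$. Tests for (4) are defined as in Definition 5.

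**Corollary 9.** *For $d=N\ge14$, every test for (4) has degree at least $2^{\lfloor N/7\rfloor-2}$. In particular, a rank condition with entries of degree at most $\delta$ needs a matrix with at least $2^{\lfloor N/7\rfloor-2}/\delta$ rows. For rational data of arbitrary dimensions, deciding (4) is complete for $\mathsf P^{\rm EquSLP}$.*

**The size of the invariant subspaces.** Even for small integer coefficients, the spaces in the criterion may take exponentially many bits to write down.

**Corollary 10.** *For each $\ell\ge2$ there are a coordinate subspace $H\subset\mathbb R^{7\ell}$ and integer matrices $F,G$, with entries of modulus at most $2$, having the following property. Every rational basis of the largest subspace $V\subset H$ with $FV\subset V+GV$ has binary length at least $2^{\ell-2}$.*

By [12, Proposition 6], this $V$ is the limit of the first generalized Wong sequence of the matrix spaces $\operatorname{span}(I|_H,G|_H)$ and $\operatorname{span}(F|_H)$. After their Proposition 8, Ivanyos, Karpinski, Qiao and Santha [12] leave open whether such sequences have bases of polynomial bit length over $\mathbb Q$. Corollary 10 shows that they need not.

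## 4 Proof of the Results

### 4.1 Technical Preliminaries

We first break (2) into elementary steps. An *update* in mode $\gamma$ at stage $m$ is the replacement

$$U\longleftarrow H\cap F_\gamma^{-1}(U+S^m_\gamma), \tag{5}$$

where $F_\gamma^{-1}$ denotes the preimage. The update is *strict* if it changes $U$.

**Lemma 11.** *Starting from $U=V^m_\gamma$, the updates (5) decrease to $V^{m+1}_\gamma$. The whole recursion can be computed with $O(p^2N)$ updates, at most $pN$ of which are strict.*

**Proof.** Let $V=\mathcal I(F,S)$ and $V'=H\cap F^{-1}(V+S)$. Then $V\subset V'$ and $FV'\subset V'+S$, so $V'=V$ by maximality. Since $S^m_\gamma\subset S_\gamma^{m-1}$, it follows that the first update does not enlarge $V^m_\gamma$. For $m=0$ this is obvious. By monotonicity, the successive updates decrease and all contain $V^{m+1}_\gamma$. Their limit satisfies $F_\gamma U\subset U+S^m_\gamma$, so it equals $V_\gamma^{m+1}$. The counts follow from the dimension argument in Proposition 8. ∎

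To control degrees, we *represent* a subspace $U$ by the exterior product $\omega_U$ of any of its bases. The zero subspace is represented by a nonzero scalar.

**Lemma 12.** *Given representatives of $U$ and of the spaces $V^m_\theta$, $\theta\ne\gamma$, the result of (5) is represented by a polynomial expression with integer coefficients. It has degree at most one in each given representative, and degree at most $(p+1)N$ in the entries of $B,F_\gamma,G_{\gamma\theta}$. It is selected from a finite list by testing whether expressions with the same degree bounds vanish.*

**Proof.** For $J\subset\{1,\dots,N\}$, let $\iota_J$ be contraction by the coordinate forms $x_j$, $j\in J$. The multivector $\iota_J\omega_U$ is nonzero exactly when these forms are independent on $U$. It then represents $U_J=\{x\in U:x_j=0\text{ for }j\in J\}$.

Let $Y$ be a subspace and $R$ a matrix. We claim that $Y+RU$ is represented by

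$$\omega_Y\wedge(\Lambda R)(\iota_J\omega_U), \tag{6}$$

where $J$ is any set of least cardinality for which (6) is nonzero. A nonzero expression (6) represents the subspace $Y\oplus RU_J$ of $Y+RU$, of dimension $\dim Y+\dim U-|J|$. If the forms indexed by $J$ are a coordinate system on $U\cap R^{-1}Y$, then $U=U_J\oplus(U\cap R^{-1}Y)$, and (6) represents all of $Y+RU$. This proves the claim.

Expression (6) is linear in each representative and has degree at most $N$ in $R$. Using it $p-1$ times gives $Y=U+S^m_\gamma$. Orthogonal complements are obtained by the Hodge star, which is linear. The space $\operatorname{Im}B$ is represented by a longest nonzero exterior product of columns of $B$. Finally,

$$H\cap F_\gamma^{-1}Y=(\operatorname{Im}B+F_\gamma^*Y^\perp)^\perp,$$

and this step adds at most $2N$ to the degree. ∎

**Lemma 13.** *Let $A,B,C$ depend affinely on $(t_1,t_2)\in\mathbb R^2$, the other data being fixed. If the property to be tested holds exactly when $t_2=t_1^K$, then every test has degree at least $K$.*

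**Proof.** Restrict the polynomials of a test to this family, and discard those that become zero. Suppose that none of the others vanishes identically on the curve $t_2=t_1^K$. Then all of them are nonzero at some point of the curve. Nearby points off the curve give the same signs, a contradiction. Hence one of the polynomials is a nonzero multiple of $t_2-t_1^K$. ∎

### 4.2 Reduction to Networks of Cells (Proof of Theorem 4(a), (b))

We encode a number $a$ by the line $L(a)=\mathbb R(1,a)\subset\mathbb R^2$. A *cell* is a triple of linear maps $\Phi,\Psi_1,\Psi_2:\mathbb R^2\to\mathbb R^3$. It receives subspaces $U_1,U_2\subset\mathbb R^2$ at its two *ports* and returns

$$\Phi^{-1}(\Psi_1U_1+\Psi_2U_2).$$

If $\Psi_2=0$, the second port is omitted. We use five kinds of cells. The last column gives the result for $U_1=L(a)$ and $U_2=L(b)$.

| Cell | $\Phi(x,y)$ | $\Psi_1(x,y)$ | $\Psi_2(x,y)$ | Result |
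|---|---|---|---|---|
| constant $\tau$ | $(y-\tau x,x,0)$ | $(0,x,0)$ | $0$ | $L(\tau)$ |
| difference | $(x,-x,y)$ | $(x,0,y)$ | $(0,x,y)$ | $L(a-b)$ |
| product | $(x,0,-y)$ | $(x,y,0)$ | $(0,x,y)$ | $L(ab)$ |
| zero test (with $b=a$) | $(x-y,y,0)$ | $(y,0,0)$ | $(0,x,y)$ | $L([a=0])$ |
| comparison with $\tau$ | $(x,y,0)$ | $(y-\tau x,0,0)$ | $0$ | $\{0\}$ if $a=\tau$, otherwise $L(0)$ |

Each row follows by solving $\Phi(x,y)=\alpha\Psi_1(1,a)+\beta\Psi_2(1,b)$. For the product, this gives $\alpha=x$, $\beta=-ax$ and $y=abx$. For the zero test, it gives $\beta=y$, $ay=0$ and $x-y=\alpha a$. Thus $x=y$ if $a=0$, while $y=0$ and $x$ is free if $a\ne0$. Note that all five maps $\Phi$ are injective.

A *network* is a list of $\ell$ cells in which the last one, and no other, is a comparison. Each constant cell reads cell $\ell$. The ports of all other cells read earlier cells. Each cell $k<\ell$ has a numerical value $a_k$, computed from the constants as in a circuit, and we require the two ports of a zero test to read equal values. The network *accepts* if the value read by the comparison equals its parameter $\tau$.

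Let $U^0_k=\mathbb R^2$, and let $U_k^{m+1}$ be the result of cell $k$ when its ports receive the corresponding spaces $U^m_j$. The feedback from the last cell to the constants erases the whole computation upon acceptance.

**Lemma 14.** *Let $m\ge2\ell$. If the network accepts, then $U^m_k=\{0\}$ for all $k$. Otherwise $U^m_k=L(a_k)$ for $k<\ell$, and $U^m_\ell=L(0)$.*

**Proof.** Cells are monotone, and a constant cell returns a subspace of $L(\tau)$ whatever it receives. Induction on $k$ gives $U^m_k\subset L(a_k)$ for $k<\ell$ and $m\ge k$.

If the network rejects, it follows that $U^m_\ell\subset L(0)$ for $m\ge\ell$. Moreover, $(L(a_1),\dots,L(a_{\ell-1}),L(0))$ is a fixed point of the iteration, so it is contained in every iterate. This gives the stated equalities.

If the network accepts, then $U^m_\ell=\{0\}$ for $m\ge\ell$. Since $\Phi$ is injective, a cell that receives only zero subspaces returns $\{0\}$. A second induction gives $U^m_k=\{0\}$ for $m\ge\ell+k$. ∎

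We now place a network in a switch system. Choose positive integers $\nu_i$ and write the state space as an orthogonal sum of blocks,

$$\mathbb R^N=\bigoplus_i\big((\mathbb R^2)^{\nu_i}\times\mathbb R^3\big).$$

Call the factors $\mathbb R^2$ *slots*. The columns of $B$ are the coordinate vectors of the factors $\mathbb R^3$, so $H$ is the sum of the slots.

In each mode $\gamma$, assign a cell $k(\gamma,i)$ to each block $i$. Wire each port of this cell to a pair (mode $\theta\ne\gamma$, slot), where the slot belongs to a block that carries, in mode $\theta$, the cell read by the port. We require that *distinct ports in the same mode be wired to distinct pairs*.

On the slots of block $i$, define

$$F_\gamma(v_1,\dots,v_{\nu_i};0)=(v_2,\dots,v_{\nu_i},0;\Phi_{k(\gamma,i)}v_1).$$

If a port in block $i$ of mode $\gamma$ is wired to a slot in mode $\theta$, let $G_{\gamma\theta}$ act on that slot as the map $\Psi$ of the port, with values in the factor $\mathbb R^3$ of block $i$. Let $G_{\gamma\theta}$ vanish on all other slots.

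**Lemma 15.** *For all $m$ and $\gamma$, we have $V^m_\gamma=\bigoplus_i\big(U^m_{k(\gamma,i)}\big)^{\nu_i}$.*

**Proof.** The case $m=0$ is clear. Assume the formula for $m$. Each $V^m_\theta$ is then a direct sum over the slots. By the wiring condition, $S^m_\gamma=\bigoplus_iS_i$, where $S_i$ lies in the factor $\mathbb R^3$ of block $i$ and is the space $\Psi_1U_1+\Psi_2U_2$ received by its cell at stage $m$.

In particular, $S^m_\gamma\subset H^\perp$. A subspace $V\subset H$ therefore satisfies $F_\gamma V\subset V+S^m_\gamma$ exactly when two conditions hold. First, $V$ is stable under the shift of slots, performed in all blocks at once. Second, for every $i$, the first slot of block $i$ of each vector in $V$ lies in $\Phi_{k(\gamma,i)}^{-1}S_i=U^{m+1}_{k(\gamma,i)}$.

Repeated shifts show that all slots of block $i$ then lie in $U^{m+1}_{k(\gamma,i)}$. Conversely, the space defined by these constraints satisfies both conditions. ∎

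By Theorem 1 and Lemmas 14 and 15, for $M\ge2\ell$ the resulting system is approximately null-controllable, from any initial mode, exactly when the network accepts.

**Proof of Theorem 4(a).** Create two twin cells for each instruction, treating inputs as constant cells. First ports read the first twin of their operand, and second ports read the second twin. Add a final cell comparing $a_s$ with $0$, which the constant cells read. Give each of these $2s+1$ cells its own mode, with one block and one slot. The twins ensure the wiring condition, and $(N,d)=(5,3)$. ∎

**Proof of Theorem 4(b).** Use one cell per instruction and a final comparison of $a_s$ with $0$, so that $\ell=s+1$. In each of two modes, put cell $k$ in block $k$. Let $\nu_k$ be the number of ports that read cell $k$, or $1$ if there are none. Wire each mode to the other in the same way. Then $F_1=F_2$ and $G_{12}=G_{21}$, so Remark 2 gives mode-independent coefficients. Finally, $\sum_k\nu_k\le3\ell$, whence $N\le9\ell$. ∎

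### 4.3 Two Control Inputs (Proof of Theorem 4(c))

With two inputs, we store all the numbers in the coefficients of one polynomial. Let $n\ge2$, and let $\mathbb R_j[z]$ be the space of polynomials of degree at most $j$, with the monomials as an orthonormal basis. Take

$$\mathbb R^N=\mathbb R_n[z]\times\mathbb R_1[z],\qquad N=n+3.$$

The columns of $B$ are $(z^n,0)$ and $(0,z)$, so that $H=\mathbb R_{n-1}[z]\times\mathbb R$. Let $Z:H\to\mathbb R^N$ be multiplication by $z$.

**Lemma 16.** *Let $g\in\mathbb R_n[z]$ and $\mu,\varepsilon\in\mathbb R$. Put*

$$S=\operatorname{span}\{(g,z-\mu),(\varepsilon,0)\},\qquad \widehat g=\frac{g-g(\mu)}{z-\mu}.$$

*If $\varepsilon=0$ and $g(\mu)\ne0$, then $\mathcal I(Z,S)=\{0\}$. Otherwise $\mathcal I(Z,S)=\mathbb R(\widehat g,1)$.*

**Proof.** The map $\pi(f,h)=(z-\mu)f-gh$ commutes with multiplication by $z$, and $\pi S=\mathbb R\,\varepsilon(z-\mu)$. If $V\subset H$ and $zV\subset V+S$, then

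$$z\,\pi V\subset\pi V+\mathbb R\,\varepsilon(z-\mu).$$

Considering an element of maximal degree shows that $\pi V$ consists of constants, and that $\pi V=\{0\}$ if $\varepsilon=0$. For $(f,h)\in V$, evaluation at $\mu$ gives $\pi(f,h)=-hg(\mu)$, and hence $f=h\widehat g$. Thus $V\subset\mathbb R(\widehat g,1)$, and $V=\{0\}$ in the first case. In the other case, the line is invariant because

$$z(\widehat g,1)=\mu(\widehat g,1)+(g,z-\mu)-(g(\mu),0).\qquad ∎$$

We create modes one after another, with $G_{\gamma\theta}\ne0$ only if $\theta$ precedes $\gamma$. All spaces are then stationary for $m\ge p$, and we take $M=p$. We say that a mode *holds* $f=\sum_{j<n}c_jz^j$ if its stationary space is $\mathbb R(f,1)$.

The first mode, called the *source*, has $F(f,h)=(zf,0)$ and reads no other mode. It holds $0$. Every other mode has $F_\gamma=Z$. If $\theta$ holds $f$, we can choose $G_{\gamma\theta}$ so that $G_{\gamma\theta}(f,1)$ is any prescribed affine function of $f$. This allows the following operations.

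**Step 1: affine maps.** Let $f'\in\mathbb R_{n-1}[z]$ be an affine function of $f$. By Lemma 16, a new mode with $S=\mathbb R(zf',z)$ holds $f'$. In particular, we can write an input $t_i$ into a coefficient, or create a second mode holding $f$.

**Step 2: Horner's scheme.** Read $(zf,z-c_{n-1})$ from a mode holding $f$, and read $(1,0)$ from the source. By Lemma 16, the coefficients of the new mode satisfy $c'_{n-1}=c_{n-1}$ and $c'_{j-1}=c_{j-1}+c_{n-1}c'_j$.

Let $w_1,\dots,w_{n-1}$ be nonzero rationals, and set $\delta_{n-1}=1$ and $\delta_{j-1}=\delta_j/w_j$. Multiply each $c_j$ by $\delta_j$ before this operation and divide by $\delta_j$ after it. With three modes we obtain the map $c\mapsto c'$ given by

$$c'_{n-1}=c_{n-1}=:\mu,\qquad c'_{j-1}=c_{j-1}+\mu w_jc'_j\quad(1\le j<n). \tag{7}$$

**Step 3: a single product.** The map (7) changes many coefficients at once. We compose $2n$ such maps so that only $c_0$ changes. Define

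$$(\xi_0,\dots,\xi_{3n-1})=(1,0,2,\dots,n-1;\ \ n,\dots,2n-1;\ \ 0,1,2,\dots,n-1).$$

Any $n$ consecutive terms are distinct. For $0\le k\le2n$, consider the Newton basis of $\mathbb R_{n-1}[x]$,

$$P^k_j(x)=\prod_{i=0}^{j-1}(x-\mu\xi_{k+i}),\qquad 0\le j<n.$$

For $j\ge1$ we have $P^k_j=P^{k+1}_j+\mu(\xi_{k+j}-\xi_k)P^{k+1}_{j-1}$. The coordinates $c^k$ of a fixed polynomial in these bases therefore satisfy

$$c^k_{n-1}=c^{k+1}_{n-1},\qquad c^k_{j-1}=c^{k+1}_{j-1}+\mu(\xi_k-\xi_{k+j})c^k_j.$$

Start from $c^{2n}=c$ and $\mu=c_{n-1}$. The passage from $c^{k+1}$ to $c^k$ is then (7) with the nonzero integer weights $w_j=\xi_k-\xi_{k+j}$. Now $P^{2n}_j=P^0_j$ for $j\ne1$, while $P^{2n}_1=P^0_1+\mu$. The composition of the $2n$ maps is consequently

$$c_0\longleftarrow c_0+c_1c_{n-1},$$

with all other coefficients unchanged.

**Step 4: zero tests.** Let two modes hold $f$, and let $a$ be one of its coefficients. Create modes $\theta_1$ and $\theta_0$ with

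$$S_{\theta_1}=\mathbb R(zf+a,z),\qquad S_{\theta_0}=\operatorname{span}\{(zf+1,z),(a,0)\}.$$

The two generators of $S_{\theta_0}$ are read from the two different modes. By Lemma 16, $\theta_1$ holds $f$ if $a=0$, and its space is $\{0\}$ otherwise. Likewise, $\theta_0$ holds $f$ if $a\ne0$, and its space is $\{0\}$ otherwise.

A third mode reads each $\theta_i$ as in Step 1, through the affine map that writes $i$ into a chosen coefficient. Exactly one of the two contributions is nonzero. The new mode thus holds $f$ with that coefficient replaced by $[a=0]$.

**Conclusion.** Take $n=s+3$, and store $a_1,\dots,a_s$ in $c_2,\dots,c_{s+1}$. The coefficients $c_0,c_1,c_{n-1}$ serve as workspace for products. Each instruction uses $O(s)$ modes and rationals of polynomial bit length. Let $\gamma_0$ be a final mode of type $\theta_0$ with $a=a_s$. Its space is $\{0\}$ exactly when $a_s=0$, and Theorem 1 completes the proof. ∎

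### 4.4 The Degree of a Test (Proof of Theorem 6)

**(i)** Run the updates of Lemma 11 using Lemma 12. The dimension of each result is known from the selected formula. When an update is not strict, keep the old representative. This gives a finite decision tree that branches on the vanishing of polynomials in the entries of $A,B,C$. These polynomials form a test.

Along a branch, let $\Sigma$ be the sum of the degrees of all representatives stored so far. Initially there is one representative of $H$ for each mode, so $\Sigma\le pN$. Put $\kappa=(p+1)N$. An update uses one representative from each mode. Its result, and every polynomial it tests, therefore has degree at most $\Sigma+\kappa$. A strict update at most doubles $\Sigma+\kappa$, and there are at most $pN$ strict updates. Hence all degrees are at most $(2p+1)N\,2^{pN}$.

**(ii)** Consider the *squaring network* with $\ell\ge2$ cells. It consists of the constant $t_1$, then $\ell-2$ products, each reading its predecessor at both ports, and a comparison of the last value with $t_2$. It accepts exactly when

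$$t_2=t_1^{2^{\ell-2}}.$$

If $N\ge7$, use $\lfloor N/7\rfloor$ blocks with two slots each, and take $\ell=p\lfloor N/7\rfloor$. Put cell $k$ in a block of mode $k\bmod p$. Each cell is read at most twice, and only by its cyclic successor, which lies in another mode. The wiring condition can therefore be met. After padding, Lemma 13 gives $D(p,N,N)\ge2^{\ell-2}$. The bound follows since $\lfloor N/7\rfloor\ge N/13$.

If $N\in\{5,6\}$ and $p\ge3$, use twins as in the proof of Theorem 4(a). Then $j$ squarings need $2j+3$ modes, and a spare mode can carry another constant cell. We may take $j=\lfloor(p-3)/2\rfloor\ge p/2-2\ge pN/13-2$, and Lemma 13 applies after padding. For $p=2$, the bound follows from $D(p,N,N)\ge1$, since the answer differs for $B=0$ and $B=I$.

**(iii)** Use Subsection 4.3 with $n=N-3$. After the source, create a mode holding the constant polynomial $t_1$. Each of the next $p-3$ modes reads $(c_0z^n,z-c_0)$ from its predecessor and $(1,0)$ from the source. By Lemma 16, it holds a polynomial with constant coefficient $c_0^n$.

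The last mode $\gamma_0$ reads $(1,z)$ from the source and $(c_0-t_2,0)$ from its predecessor. Its space is $\{0\}$ exactly when $t_2=t_1^{n^{p-3}}$. Pad $B$ with zero columns and apply Lemma 13.

**(iv)** We use the tree from (i), with better representatives. If $r=0$, no update is strict. If $\dim H\le1$, only $H$ and $\{0\}$ occur. Two cases remain.

*The case $r=1$.* Let $b$ be a nonzero column of $B$, and put

$$K_{\gamma,j}=\{b,F_\gamma^*b,\dots,(F_\gamma^*)^{j-1}b\}^\perp.$$

Initially $U=K_{\gamma,1}$. If $U=K_{\gamma,j}$, its update is contained in $U$ by Lemma 11. It also contains $H\cap F_\gamma^{-1}U=K_{\gamma,j+1}$, which has codimension at most one in $U$. Thus every strict update passes from $K_{\gamma,j}$ to $K_{\gamma,j+1}$. We represent each of these spaces by the Hodge star of the exterior product of its defining vectors, which has degree at most $N^2$.

*The case $N=4$, $r=2$.* A strict update either gives $\{0\}$, represented by $1$, or passes from $H$ to a line. The latter happens at most once in each mode, and the line is

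$$\{v\in H:B^*F_\gamma v\in B^*S^m_\gamma\}.$$

Since the update is strict, $B^*S^m_\gamma$ is a proper subspace of the plane $\operatorname{Im}B^*$. It therefore equals one of its summands $B^*G_{\gamma\theta}V^m_\theta$. So the new line is

$$H\cap F_\gamma^{-1}(H+G_{\gamma\theta}V^m_\theta) \tag{8}$$

for a single mode $\theta$. Every space (8) is contained in that line, so a suitable $\theta$ is found by testing dimensions. By (6), the line has a representative that is linear in the representative of $V^m_\theta$, with coefficients of bounded degree in the data. At most $p$ lines are created, so all stored degrees are $O(p)$.

In both cases, Lemma 12 bounds the degrees of the tested polynomials by $O(p^2N^2)$. ∎

### 4.5 Computational Complexity (Proof of Theorem 7)

**(i)** Perform the updates of Lemma 11 by Gaussian elimination. This uses polynomially many field operations and zero tests. Store every number as a quotient of two integers, each given by an instruction in one growing circuit without zero tests. A field operation adds a bounded number of instructions. A zero test is one call to EquSLP. The inclusion in $\mathsf{BPP}$ follows from ${\rm EquSLP}\in\mathsf{coRP}$.

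**(ii)** By Theorem 4, it suffices to reduce every language in $\mathsf P^{\rm EquSLP}$ to acceptance by a circuit without inputs, in the sense of Definition 3. We recall the standard simulation.

Unroll the oracle machine on the given word into a Boolean circuit of polynomial size with oracle gates. Replace conjunction by multiplication and negation by $a\mapsto1-a$. We may assume that each query describes a program of a fixed polynomial length $J$, starting with $b_1=1$ and using only differences and products. Shorter programs are extended by multiplications by $b_1$.

From the query, Boolean gates compute indicators $\sigma^-_{kij},\sigma^\times_{kij}\in\{0,1\}$ specifying its $k$-th instruction. The formulas

$$b_k=\sum_{i,j<k}\big(\sigma^-_{kij}(b_i-b_j)+\sigma^\times_{kij}b_ib_j\big),\qquad 2\le k\le J,$$

evaluate the query with $O(J^3)$ instructions. The oracle's answer is $[b_J=0]$. End the circuit with one minus the output bit of the machine.

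**(iii)** Use the cases in the proof of Theorem 6(iv). The cases $r=0$ and $\dim H\le1$ involve only the spaces $H$ and $\{0\}$. If $r=1$, every space is one of the explicit kernels $K_{\gamma,j}$, which have polynomial bit length.

If $(N,r)=(4,2)$, clear the denominators of $B$, $F_\gamma$ and $G_{\gamma\theta}$. This changes none of the spaces. By (8), each new line is obtained from one stored representative by an integer matrix whose bit length is polynomial in the original data. At most $p$ such steps occur, so all representatives have polynomial bit length.

In every case, each of the $O(p^2N)$ updates is thus a linear algebra computation on data of polynomial length. ∎

### 4.6 Proof of Corollaries 9 and 10

Consider (2) with two modes, $F_1=F_2=F$ and $G_{12}=G_{21}=G$. Its stationary space $V^\infty$ satisfies $FV^\infty\subset V^\infty+GV^\infty$. By induction on $m$, every subspace of $H$ with this property lies in $V^m_\gamma$. Hence $V^\infty$ is the largest such subspace. With $F=A^*$ and $G=C^*$, where $A,C$ are the matrices in (3), condition (4) says exactly that $V^\infty=\{0\}$.

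The completeness assertion in Corollary 9 now follows from Subsection 4.5 and the construction for Theorem 4(b).

Next, put the squaring network with $\ell$ cells in both modes, as in that construction, with two slots in every block. The dimension is $7\ell$. By Lemmas 14 and 15, condition (4) holds exactly when $t_2=t_1^{2^{\ell-2}}$. Padding and Lemma 13 give the degree bound in Corollary 9, and the bound on rows follows by taking minors.

Finally, set $(t_1,t_2)=(2,0)$. The entries of $F$ and $G$ are integers of modulus at most $2$, and the network rejects. The projection of $V^\infty$ onto a slot of block $\ell-1$ is $L(2^{2^{\ell-2}})$. Every rational basis of $V^\infty$ therefore contains a vector with two nonzero coordinates in the ratio $2^{2^{\ell-2}}$. Their numerators and denominators have at least $2^{\ell-2}$ bits in total. This proves Corollary 10. ∎
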